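# On the minimax Bahadur risk in the uniform norm under optimal fixed and sequential designs

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G08, 62K05, 62L05, 60F10.

*Key words and phrases.* Bahadur efficiency, exact constant, Hölder class, optimal design, sequential design, optimal recovery.

**Abstract.** A regression function from a compact convex symmetric class is to be recovered within $c$ in the uniform norm. For errors with a known even log-concave density we find the exact exponent of the minimax probability of failure, both for the best fixed design and for the best sequential design. Among these densities, only the Gaussian ones make the two exponents always equal. For Hölder classes of order $\beta$, fixed designs and any known density with finite Fisher information, we prove the asymptotics as $c\to0$ anticipated by Leonov. They persist for sequential designs if the score has a finite moment of order $2+1/\beta$, and no lower order is sufficient.

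## 1. INTRODUCTION

Let $\beta=m+\alpha$, where $m\ge0$ is an integer and $0<\alpha\le1$. Consider the Hölder classes on the line
$$\Sigma(\beta,L)=\{f:\ |f^{(m)}(t)-f^{(m)}(s)|\le L|t-s|^\alpha\},\qquad \Sigma(\beta,L;B)=\{f\in\Sigma(\beta,L):\ |f|\le B\}.$$
Exact constants for these classes are usually expressed through the solution $x_*$ of the optimal recovery problem
$$\|x\|_2\to\inf,\qquad x\in\Sigma(\beta,1),\quad x(0)=1,\tag{1}$$
see Korostelev (1993), Donoho (1994) and, for random design, Gaïffas (2007). In particular, the constant
$$A(\beta,L)=\tfrac12L^{-1/\beta}\|x_*\|_2^2$$
governs the minimax Bahadur risk at a point under equidistant design. This was shown by Korostelev (1996) for Gaussian errors, and by Korostelev and Leonov (1995) for regular errors and small deviations.

Leonov (1995), after studying the support of $x_*$, turned to the Bahadur risk in the uniform norm with an optimized design. We state his problem in a wider setting. Let $S$ be a compact metric space, let $\|\cdot\|$ be the norm of $C(S)$, and let $\mathcal F\subset C(S)$ be compact, convex and symmetric about $0$. In the *Hölder case*, $S=[0,1]$ and $\mathcal F$ consists of the restrictions of the functions in $\Sigma(\beta,L;B)$. We observe
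$$y_i=f(d_i)+\xi_i,\qquad i=1,\dots,n,$$
where $f\in\mathcal F$ and the $\xi_i$ are i.i.d. with a known density $p$. A design is *fixed* if the points $d_i\in S$ are chosen in advance. It is *sequential* if each $d_i$ is a measurable function of $y_1,\dots,y_{i-1}$. Put
$$r_n^F(c)=\inf_{\text{fixed designs}}\ \inf_{f_n}\ \sup_{f\in\mathcal F}\ \frac1n\log P_f(\|f_n-f\|\ge c),$$
where $f_n$ is an arbitrary estimator. Define $r_n^S(c)$ in the same way with sequential designs.

In the Hölder case Leonov anticipated that
$$\lim_{c\to0}c^{-(2+1/\beta)}\lim_{n\to\infty}r_n^F(c)=-I_0A(\beta,L),\tag{2}$$
where $I_0$ is the Fisher information of $p$. The Gaussian case is his formula (38), and the non-Gaussian case is mentioned after it. Relation (2) leaves two larger questions open. What is the risk at a given accuracy $c$? Can it be reduced by letting the design depend on the data?

We use two alternative assumptions.

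**A1.** The density $p$ is even and log-concave. We take its upper semicontinuous version and put $b=\sup\{y:p(y)>0\}\le\infty$.

**A2.** The density $p$ is absolutely continuous and $I_0=\int (p'/p)^2p<\infty$.

Let $p_a(y)=p(y-a)$ and $\mathcal F_c=\{f\in\mathcal F:\|f\|=c\}$. We assume throughout that $\mathcal F_c$ is non-empty. Below, $\mu$ is a probability measure on $S$ and $\Pi$ is a probability measure on $\mathcal F_c$. Define
$$\rho(a)=-\log\int\sqrt{p_ap_{-a}}\,dy,\qquad H(s,\Pi)=-\log\int\exp\Big\{\int\log\sqrt{p_{f(s)}(y)\,p_{-f(s)}(y)}\ \Pi(df)\Big\}dy .$$
The main result (Theorem 1) is that under A1, for $0<c<b$, the risks $r_n^F(c)$ and $r_n^S(c)$ converge to $-E^F(c)$ and $-E^S(c)$, where
$$E^F(c)=\max_\mu\min_{f\in\mathcal F_c}\int\rho(f(s))\,\mu(ds)=\min_\Pi\max_s\int\rho(f(s))\,\Pi(df),\tag{3}$$
$$E^S(c)=\min_\Pi\sup_sH(s,\Pi).\tag{4}$$

We also prove the following.

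(a) Under A1, the equality $E^S=E^F$ holds for all classes and all $c$ if and only if $p$ is Gaussian (Theorem 2).

(b) In the Hölder case, (2) holds under A2 alone, with the inner limit read as either an upper or a lower limit. It also holds for $r_n^S$ if $p'/p$ has a finite moment of order $2+1/\beta$. With fewer moments, sequential designs can change the power of $c$ (Theorem 3).

(c) In the Hölder case, if $p$ satisfies A1 and A2 and is not Gaussian, then $E^S(c)>E^F(c)$ for all small $c$. Under A1 and a finite Kullback–Leibler divergence, we also find both exponents asymptotically as $L\to\infty$ (Theorem 4).

Section 2 discusses related work and the quantities (3), (4). Section 3 treats general classes, and Section 4 treats Hölder classes.

## 2. REMARKS ON FIXED AND SEQUENTIAL DESIGNS

In optimal recovery without noise, an adaptive choice of points does not help to recover a linear functional on a convex symmetric class (Bakhvalov (1971)). Statistical results on rates point the same way. Equidistant designs are rate optimal (Ibragimov and Khasminskii (1982)), and sequential sampling does not improve the mean square rate on Hölder classes (Castro, Willett and Nowak (2005)). In parametric models, Lane (2020) improves on fixed designs by reacting to the observed Fisher information. The gain found below has a similar source.

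Formula (3) is close to known results. The reduction of a Bahadur risk to a hardest pair of functions appears in Korostelev (1996) and Puhalskii and Spokoiny (1998). For Gaussian errors and a large ball in a finite-dimensional space, (3) is the design problem of Kiefer and Wolfowitz (1960).

Our main contribution is (4). The closest work that we know concerns finitely many hypotheses or populations. Nitinawarat, Atia and Veeravalli (2013) bound the error exponent of sequentially designed tests with a fixed sample size, and show by example that it can exceed the exponent of fixed designs. Komiyama, Tsuchiya and Honda (2022) describe the optimal exponent for selecting the best population as a limit of multistage minimax problems. Weighted geometric means of densities already occur in the zero-rate feedback exponent of Berlekamp (1964).

Put $V=-\log p$. Whenever $\rho(a)<\infty$, introduce the density
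$$q^a=e^{\rho(a)}\sqrt{p_ap_{-a}} .$$
Assume A1 and $c<b$ for the rest of this section. On $\{p>0\}$ let
$$w_a(y)=\tfrac12[V(y+a)+V(y-a)]-V(y).$$
This function is non-negative, even in $y$, and non-decreasing in $|a|$. We have
$$e^{-H(s,\Pi)}=\int u_s(y)\,dy,\qquad u_s=p\,\exp\Big\{-\int w_{f(s)}\,\Pi(df)\Big\}\le p.\tag{5}$$

We shall use the theorem of Prékopa (1973): the integral over $y$ of a function that is log-concave in $(\theta,y)$ is log-concave in $\theta$. It shows that $\rho$ is convex. Moreover, $\rho$ is even, finite on $(-b,b)$, and zero only at $0$.

The two expressions in (3) agree by the minimax theorem for a continuous kernel on a product of compact spaces. By (5) and Fatou's lemma, $H(s,\cdot)$ is weakly lower semicontinuous, so the minimum in (4) is attained. A point mass gives $E^S(c)\le\rho(c)<\infty$.

**LEMMA 1.** *(i) $H(s,\Pi)\ge\int\rho(f(s))\,\Pi(df)$, with equality if and only if the density $q^{f(s)}$ is the same for $\Pi$-almost all $f$.*

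*(ii) If $p$ is not Gaussian, there is $c_0>0$ such that $q^a\ne q^{a'}$ whenever $0\le a'<a\le c_0$.*

*Proof.* The difference between the two sides in (i) is
$$-\log\int\exp\Big\{\int\log q^{f(s)}(y)\,\Pi(df)\Big\}dy .$$
The geometric mean of the densities $q^{f(s)}$ is at most their arithmetic mean, which integrates to $1$. Equality holds exactly when $q^{f(s)}(y)$ is $\Pi$-a.s. constant for almost every $y$.

If $b<\infty$, the densities in (ii) have different supports. Let $b=\infty$. If $q^a=q^{a'}$, then $w_a-w_{a'}$ is constant. In the sense of distributions,
$$\frac{2(w_a-w_{a'})}{a^2-a'^2}=V''*k,\qquad k(t)=\frac{(a-|t|)_+-(a'-|t|)_+}{a^2-a'^2},$$
and $k$ is a probability density on $[-a,a]$. If such pairs exist with arbitrarily small $a$, then $V''$ is a limit of constants. Hence it is constant and $p$ is Gaussian. □

*Example.* Let $S=\{1,\dots,N\}$ and $\mathcal F=[-B,B]^N$, so that $N$ means are estimated simultaneously. For any $\Pi$, some $s$ has $\Pi(|f(s)|=c)\ge1/N$. By the monotonicity of $w_a$, the uniform distribution on $c$ times the coordinate vectors is optimal in both (3) and (4). Thus
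$$E^F(c)=\frac{\rho(c)}N,\qquad E^S(c)=-\log\int p^{1-1/N}(p_cp_{-c})^{1/(2N)}dy.\tag{6}$$

## 3. MAIN RESULTS

The proof has four steps.

(A) For any design, we construct an estimator whose probability of failure is controlled by finitely many pairs of functions (Lemma 2).

(B) We evaluate this bound for fixed designs (Lemma 3).

(C) We construct a sequential design by placing exponential weights on the pairs (Lemma 4).

(D) We obtain lower bounds by a change of measure (Lemma 5).

Either of A1 and A2 implies that $p$ is upper semicontinuous and of bounded variation. For $0<\delta\le1$ define
$$\bar p_\delta(y)=\sup_v\,p(v)\exp\{-(|y-v|/\delta-1)_+\}.$$
Then $\bar p_\delta(y)\ge p(v)$ for $|y-v|\le\delta$, the function $\log\bar p_\delta$ is Lipschitz with constant $1/\delta$, and $\bar p_\delta\downarrow p$ as $\delta\downarrow0$. Bounded variation gives $\sum_j\sup_{[j,j+1]}p<\infty$, so $\bar p_\delta$ is integrable. The bound $\bar p_\delta(y-a)\le e^{|a|}\bar p_1(y)$ justifies the passages to the limit in integrals over $y$ below.

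For $\delta<c$ fix a finite $\delta$-net in $\mathcal F$. Let $(g_j,g_j')$, $j=1,\dots,k$, be all the pairs of its elements with
$$\|g_j-g_j'\|\ge2(c-\delta).$$
Such pairs exist: approximate $f$ and $-f$ for some $f\in\mathcal F_c$. Write
$$\mathcal L(f)=\prod_ip(y_i-f(d_i)),\qquad \bar{\mathcal L}(g)=\prod_i\bar p_\delta(y_i-g(d_i)).$$
For any sequential design, $\mathcal L(f)$ is the joint density of $y_1,\dots,y_n$.

**LEMMA 2.** *Under A1 or A2, for every sequential design there is an estimator such that*
$$\sup_{f\in\mathcal F}P_f(\|f_n-f\|\ge c)\le\int_{\mathbb R^n}\max_j\sqrt{\bar{\mathcal L}(g_j)\bar{\mathcal L}(g_j')}\;dy.\tag{7}$$

*Proof.* We take the centre of a likelihood level set, compare Puhalskii and Spokoiny (1998). Order the net by decreasing $\bar{\mathcal L}$, breaking ties in a fixed way. Take the longest initial segment that contains none of the pairs. Let $f_n$ be the half-sum of the pointwise maximum and minimum over this segment. Every member of the segment is at distance less than $c-\delta$ from $f_n$.

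Let $g$ be an element of the net with $\|g-f\|\le\delta$. Then $\bar{\mathcal L}(g)\ge\mathcal L(f)$. If $\|f_n-f\|\ge c$, then $g$ is outside the segment. The segment together with the next element contains a pair, and both members of this pair have $\bar{\mathcal L}\ge\bar{\mathcal L}(g)$. So on the event of failure, $\mathcal L(f)$ is at most the integrand in (7). □

**LEMMA 3.** *Under A1 or A2, for every $\mu$,*
$$\limsup_n r_n^F(c)\le-\inf_{f\in\mathcal F,\ \|f\|\ge c}\int\rho(f)\,d\mu .$$

*Proof.* Take fixed designs whose empirical measures converge weakly to $\mu$. Define $\rho_\delta$ like $\rho$, with $\bar p_\delta$ in place of $p$. It is continuous and increases to $\rho$ as $\delta\downarrow0$.

Replace the maximum in (7) by the sum. The $j$-th term equals $\exp\{-\sum_i\rho_\delta(x_j(d_i))\}$, where $x_j=(g_j-g_j')/2\in\mathcal F$. Hence
$$\limsup_n r_n^F(c)\le-\int\rho_\delta(f_\delta)\,d\mu$$
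for some $f_\delta\in\mathcal F$ with $\|f_\delta\|\ge c-\delta$. Along a sequence $\delta\to0$ we have $f_\delta\to f$ with $\|f\|\ge c$. For every $\delta_0$,
$$\liminf\int\rho_\delta(f_\delta)\,d\mu\ge\int\rho_{\delta_0}(f)\,d\mu .$$
Now let $\delta_0\downarrow0$. □

The next lemma is the key step. It uses the regret bound for exponential weights (Cesa-Bianchi and Lugosi (2006), Chapter 2), in the spirit of the approachability theorem of Blackwell (1956). This bound holds for every sequence of observations, so it can be inserted under the integral in (7).

**LEMMA 4.** *Under A1, for $c<b$, $\limsup_nr_n^S(c)\le-E^S(c)$.*

*Proof.* For a probability measure $\pi$ on $\mathcal F\times\mathcal F$ put
$$\bar H_\delta(s,\pi)=-\log\int\exp\Big\{\int\log\sqrt{\bar p_\delta(y-g(s))\,\bar p_\delta(y-g'(s))}\ \pi(dg,dg')\Big\}dy .$$
This is continuous in $(s,\pi)$. As $\delta\downarrow0$ it increases to $\bar H_0(s,\pi)$, the same expression with $p$ in place of $\bar p_\delta$.

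*The design.* Let $\eta=n^{-1/2}$ and
$$z_{ij}=\log\sqrt{\bar p_\delta(y_i-g_j(d_i))\,\bar p_\delta(y_i-g_j'(d_i))}.$$
Before step $i$, form the distribution $\pi_i$ on the $k$ pairs with weights
$$\pi_{ij}\ \propto\ \exp\Big\{\eta\sum_{l<i}z_{lj}\Big\}.$$
Let $d_i$ be a measurably selected maximizer of $\bar H_\delta(\cdot,\pi_i)$.

We have $|z_{ij}-\log\bar p_\delta(y_i)|\le C$, where $C=\max_{\mathcal F}\|f\|/\delta$. Hoeffding's lemma gives
$$\log\sum_j\pi_{ij}e^{\eta z_{ij}}\le\eta\sum_j\pi_{ij}z_{ij}+\eta^2C^2/2 .$$
The sum of the left sides over $i$ telescopes to $\log\big(k^{-1}\sum_j\exp\{\eta\sum_iz_{ij}\}\big)$. Therefore, for all $y\in\mathbb R^n$,
$$\max_j\sum_iz_{ij}\le\sum_i\sum_j\pi_{ij}z_{ij}+\sqrt n\,(\log k+C^2/2).$$
So the right side of (7) is at most
$$e^{\sqrt n(\log k+C^2/2)}\int\prod_i\exp\Big\{\sum_j\pi_{ij}z_{ij}\Big\}dy .$$

Both $\pi_i$ and $d_i$ depend only on $y_1,\dots,y_{i-1}$. The integral of the $i$-th factor over $y_i$ is thus
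$$e^{-\bar H_\delta(d_i,\pi_i)}\le e^{-E_\delta},\qquad E_\delta=\min_\pi\max_s\bar H_\delta(s,\pi),$$
where the minimum is over distributions on the $k$ pairs. Integrating over $y_n,y_{n-1},\dots,y_1$ in turn, we obtain $\limsup_n r_n^S(c)\le-E_\delta$.

*Removal of $\delta$.* Let $\pi^\delta$ attain $E_\delta$. Along a sequence $\delta\to0$ these measures converge weakly to a measure $\pi$ concentrated on $\{\|g-g'\|\ge2c\}$. For every $s$ and every $\delta\le\delta_0$ we have $E_\delta\ge\bar H_{\delta_0}(s,\pi^\delta)$. Let $\delta\to0$ along the sequence, and then let $\delta_0\to0$. This gives
$$\limsup_nr_n^S(c)\le-\sup_s\bar H_0(s,\pi).$$

*Centring of the pairs.* Fix $s$. Put $\bar g=(g+g')/2$, $x=(g-g')/2\in\mathcal F$, and
$$\Phi(\theta)=\int\exp\Big\{-\frac12\int\big[V(y-\theta\bar g(s)-x(s))+V(y-\theta\bar g(s)+x(s))\big]d\pi\Big\}dy .$$
The function $\Phi$ is log-concave by Prékopa's theorem. The substitution $y\to-y$ shows that it is even. Hence
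$$e^{-\bar H_0(s,\pi)}=\Phi(1)\le\Phi(0).$$
Since $\|x\|\ge c$, replacing $x$ by $cx/\|x\|\in\mathcal F_c$ can only increase $\Phi(0)$. The law $\Pi$ of $cx/\|x\|$ does not depend on $s$. Thus
$$\sup_s\bar H_0(s,\pi)\ge\sup_sH(s,\Pi)\ge E^S(c).\qquad□$$

Write $K(q,p)=\int q\log(q/p)$. The next lemma needs neither A1 nor A2.

**LEMMA 5.** *Let $\Pi$ be given. Let $q_s$ be densities, measurable in $s$, such that*
$$\int q_s\log^2(q_s/p_{\pm f(s)})\le C\qquad\text{for all } s\in S,\ f\in\operatorname{supp}\Pi .$$
*Put $D(s)=\int\max_\pm K(q_s,p_{\pm f(s)})\,\Pi(df)$. For a given sequential design, let $Q$ be the law under which $y_i$ has conditional density $q_{d_i}$. Then every estimator satisfies*
$$\sup_fP_f(\|f_n-f\|\ge c)\ge\tfrac12\exp\Big\{-E_Q\sum_iD(d_i)-2\sqrt{Cn}\Big\}.$$

*Proof.* For $f\in\mathcal F_c$, the estimator fails for at least one of $f$ and $-f$ at each $y$. So twice the left side is at least
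$$\int\Pi(df)\int\min\{\mathcal L(f),\mathcal L(-f)\}\,dy\ \ge\ \int\Pi(df)\,E_Q\,e^{-\max(\Lambda_+,\Lambda_-)},$$
where $\Lambda_\pm=\sum_i\log(q_{d_i}/p_{\pm f(d_i)})(y_i)$. Write
$$\Lambda_\pm=\sum_iK(q_{d_i},p_{\pm f(d_i)})+M_\pm .$$
Under $Q$ the $M_\pm$ are sums of martingale differences, so $E_Q|M_\pm|\le\sqrt{Cn}$. It remains to apply Jensen's inequality with respect to $\Pi\otimes Q$. □

**THEOREM 1.** *Let $\mathcal F$ be compact, convex and symmetric, let A1 hold, and let $0<c<b$ with $\mathcal F_c\neq\emptyset$. Then*
$$\lim_{n\to\infty}r_n^F(c)=-E^F(c),\qquad\lim_{n\to\infty}r_n^S(c)=-E^S(c).$$

*Proof.* The upper bounds are Lemmas 3 and 4. In Lemma 3 the infimum may be restricted to $\mathcal F_c$, because $\rho(a)$ increases with $|a|$.

*Fixed designs.* For a given design, (3) provides $f\in\mathcal F_c$ with $\sum_i\rho(f(d_i))\le nE^F(c)$. Apply Lemma 5 with $\Pi$ the point mass at $f$ and with $q_s=q^{f(s)}$. We have
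$$\log(q^a/p_{\pm a})=\rho(a)\mp\tfrac12\log(p_a/p_{-a}).\tag{8}$$
Since $\sqrt{uv}\log^2(u/v)\le\mathrm{const}\cdot(u+v)$, the constant $C$ in Lemma 5 depends only on $\max_{|a|\le c}\rho(a)$. The last term of (8) is odd in $y$, while $q^a$ is even. Hence $D(s)=\rho(f(s))$, and the lower bound follows.

*Sequential designs.* Let $\Pi$ attain (4), and put $a(s)=\max_{f\in\operatorname{supp}\Pi}|f(s)|$. The function $u_s$ of (5) vanishes for $|y|+a(s)>b$. For $R<b$ set
$$q_s(y)=Z_s^{-1}u_s(y)\,\mathbf 1\{|y|+a(s)\le R\},$$
where $Z_s$ is the normalizing constant. The mass removed from $u_s$ is at most $2(b-R)p(0)$ if $b<\infty$, and at most $P(|\xi_1|>R-c)$ if $b=\infty$. So, given $\varepsilon>0$, we can choose $R$ such that $-\log Z_s\le E^S(c)+\varepsilon$ for all $s$.

On the support of $q_s$, the functions $u_s$ and $p_{\pm f(s)}$, $f\in\operatorname{supp}\Pi$, take values in $[p(R),p(0)]$. Thus Lemma 5 applies. Since $q_s$ is even, the two divergences in $D(s)$ are equal, and each equals their half-sum. Therefore
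$$D(s)=\int q_s\log(q_s/u_s)=-\log Z_s\le E^S(c)+\varepsilon .$$
This bound holds at every $s$, so it covers every sequential design. □

**THEOREM 2.** *Let A1 hold. The equality $E^S(c)=E^F(c)$ holds for all $S$, $\mathcal F$, $c$ as in Theorem 1 if and only if $p$ is Gaussian. For $N(0,\sigma^2)$ errors the common value is*
$$\frac1{2\sigma^2}\max_\mu\min_{f\in\mathcal F_c}\int f^2d\mu .$$

*Proof.* For Gaussian errors, $q^a=p$ and $\rho(a)=a^2/(2\sigma^2)$. So Lemma 1(i) is always an equality. Otherwise take (6) with $N=2$ and small $c$. Then $q^c\ne q^0$ by Lemma 1(ii), and Lemma 1(i) gives $E^S(c)>E^F(c)$. □

*Remark 1.* The gain has a simple interpretation. The most likely way to confuse the values $a$ and $-a$ is to observe data that resemble a sample from $q^a$. For Gaussian errors this looks like an ordinary sample. For other errors its shape is unusual, and a sequential design can send more observations to the place where it occurs.

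## 4. APPLICATIONS TO HÖLDER CLASSES

From now on we are in the Hölder case, with $c\le B$. Put $h=(c/L)^{1/\beta}$ and $\gamma=2+1/\beta$. Let
$$\mathcal X=\{x\in\Sigma(\beta,1):\ x(0)=1=\sup|x|\}.$$
This set is compact for locally uniform convergence. Let $\omega$ be even and continuous on $[-1,1]$, non-decreasing on $[0,1]$, and zero only at $0$. Define
$$J(\omega)=\min_{x\in\mathcal X}\int_{\mathbb R}\omega(x(t))\,dt .$$
The minimum is attained by Fatou's lemma. For $\omega(a)=a^2$ it equals $\|x_*\|_2^2$, because a competitor in (1) can be shifted to a point of maximal modulus and divided by its value there.

For $\varphi\in\mathcal X$, let $\Pi_\varphi$ be the law of $c\varphi((\cdot-t)/h)\in\mathcal F_c$ with $t$ uniform on $[0,1]$. Then, for all $s$,
$$\int\omega(f(s)/c)\,\Pi_\varphi(df)\le h\int\omega(\varphi).\tag{9}$$

**LEMMA 6.** *The value $J(\omega)$ is approached by compactly supported functions in $\mathcal X$, and*
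$$\max_\mu\min_{f\in\mathcal F_c}\int\omega(f/c)\,d\mu=hJ(\omega)(1+o(1))\qquad\text{as }h\to0 .$$

*Proof.* Suppose $g\in\Sigma(\beta,1)$ and $|g|\le1$ on an interval of length at least $1$. By Taylor's formula and the equivalence of norms on polynomials of degree $m$, the derivatives of $g$ up to order $m$ are bounded there by a constant depending only on $\beta$. This has two consequences.

First, there is $\theta=\theta(\beta)\in(0,1/2]$ such that, for $h\le1$, $f\in\mathcal F_c$ and $s,t\in[0,1]$,
$$|f(t)|=c,\quad |s-t|\le\theta h\quad\Longrightarrow\quad|f(s)|\ge c/2 .\tag{10}$$

Second, let $g(0)=1$ and $|g|\le1$ on $[-R,R]$, where $R\ge1$. Fix a smooth function $\chi$ supported in $[-1,1]$ with $0\le\chi\le\chi(0)=1$. By Leibniz's formula, $g\,\chi(\cdot/R)\in\Sigma(\beta,1+CR^{-\alpha})$. Stretching the argument by the factor $\lambda_R=(1+CR^{-\alpha})^{1/\beta}$ gives a compactly supported $\varphi\in\mathcal X$ with
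$$J(\omega)\le\int\omega(\varphi)\le\lambda_R\int_{-R}^R\omega(g).\tag{11}$$
This proves the first assertion. The upper bound in the second assertion follows from (9).

For the lower bound put $M=J(\omega)/(\theta\,\omega(1/2))$. Consider the measure with density $1+M$ on the two end intervals of length $(R+1)h$, and density $1$ on the rest of $[0,1]$. For fixed $R$ its mass is $1+O(h)$. Let $f\in\mathcal F_c$ and $|f(t)|=c$. If $Rh\le t\le1-Rh$, the integral of $\omega(f/c)$ is at least $hJ(\omega)/\lambda_R$ by (11). Otherwise it is at least $M\theta h\,\omega(1/2)=hJ(\omega)$ by (10). Let $h\to0$, and then $R\to\infty$. □

Note that $\frac12c^2h\|x_*\|_2^2=A(\beta,L)c^\gamma$.

### Small deviations

In parts (i) and (ii) below, $\lim_n$ may be read as either $\liminf_n$ or $\limsup_n$. These two parts assume neither symmetry nor log-concavity.

**THEOREM 3.** *Fix $\beta,L,B>0$.*

*(i) Under A2, $\ \lim_{c\to0}c^{-\gamma}\lim_nr_n^F(c)=-I_0A(\beta,L)$.*

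*(ii) If in addition $\int|p'/p|^\gamma p<\infty$, the same relation holds for $r_n^S(c)$.*

*(iii) Let $p(y)=C_\nu(1-y^2)^{\nu-1}$ on $[-1,1]$, where $1\le\nu<\gamma$. Then*
$$E^S(c)\sim P(|\xi_1|>1-c)\sim\nu^{-1}2^\nu C_\nu\,c^\nu\qquad\text{as }c\to0 .$$

For $2<\nu<\gamma$, the density in (iii) satisfies A2, and its score has all moments of order less than $\nu$. So the order $\gamma$ in (ii) cannot be lowered. For these densities $E^S(c)/E^F(c)\to\infty$, and the leading term of $E^S(c)$ involves neither $\beta$ nor $L$.

*Proof.* (i) Under A2, $\sqrt p$ has a derivative in $L_2$ with squared norm $I_0/4$. This derivative vanishes a.e. on $\{p=0\}$. Hence
$$1-e^{-\rho(a)}=\tfrac12\|\sqrt{p_a}-\sqrt{p_{-a}}\|_2^2\sim I_0a^2/2\qquad\text{as }a\to0 .$$
Also, $\rho$ is bounded away from zero on compact sets not containing $0$. So, given $\varepsilon>0$, for small $c$ and all $f\in\mathcal F$ with $\|f\|\ge c$,
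$$\rho(f(s))\ge(1-\varepsilon)\frac{I_0}2\min\{f(s)^2,c^2\}\ge(1-\varepsilon)\frac{I_0}2\Big(\frac{cf(s)}{\|f\|}\Big)^2 .$$
Lemmas 3 and 6 now give the upper bound on the risk.

For the lower bound, Lemma 6 provides, for every fixed design, a function $f\in\mathcal F_c$ with
$$n^{-1}\sum_if(d_i)^2\le(1+o(1))\,c^2h\|x_*\|_2^2 .$$
Apply Lemma 5 with the point mass at $f$ and $q_s=q^{f(s)}$, as in Theorem 1. By (8), it suffices to prove that
$$\int2uv\log(u/v)\,dy=o(a^2),\qquad u=\sqrt{p_a},\quad v=\sqrt{p_{-a}} .$$
We have $\int(u^2-v^2)=0$ and
$$|2uv\log(u/v)-(u^2-v^2)|\le C(u-v)^2\,\frac{|u-v|}{u+v}.$$
As $a\to0$, the function $(u-v)^2/a^2$ converges in $L_1$ to a limit that vanishes a.e. on $\{p=0\}$. The last fraction is at most $1$ and tends to $0$ on $\{p>0\}$. This proves (i).

(ii) Since $r_n^S\le r_n^F$, only the lower bound is needed. Let
$$G=\{y:\ p(y)>0,\ \ p_a(y)\ge p(y)/2\text{ for all }|a|\le c\},\qquad G'=\{p>0\}\setminus G,\qquad\tau=\int_{G'}p .$$
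The function $\zeta=p^{1/\gamma}$ has a derivative in $L_\gamma$. For $y\in G'$,
$$(1-2^{-1/\gamma})\,\zeta(y)\le\int_{y-c}^{y+c}|\zeta'| .$$
As $c\to0$, the right side divided by $2c$ converges in $L_\gamma$, while $\mathbf 1_{G'}\to0$ pointwise. Hence $\tau=\int_{G'}\zeta^\gamma=o(c^\gamma)$.

For all $s$ take $q_s=q=p\mathbf 1_G/(1-\tau)$. Let $|a|\le c$, and now put $v=\sqrt{p_a/p}$. On $G$ we have $v\ge2^{-1/2}$, and therefore
$$\log(p/p_a)=2(1-v)+(1-v)^2(1+\epsilon(v)),$$
where $\epsilon$ is bounded and continuous, with $\epsilon(1)=0$. Also $\log^2v\le C(1-v)^2$ on $G$, so the moment condition of Lemma 5 holds.

Both $\int2(1-v)p$ and $\int(1-v)^2p$ are at most $\|\sqrt p-\sqrt{p_a}\|_2^2\le I_0a^2/4$. The term with $\epsilon(v)$ contributes $o(a^2)$, by the argument used in (i). The Cauchy–Schwarz inequality gives $\int_{G'}2|1-v|p\le\sqrt{I_0\tau}\,|a|$. Thus, uniformly in $|a|\le c$ as $c\to0$,
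$$K(q,p_a)\le(1+o(1))I_0a^2/2+2\tau+2\sqrt{I_0\tau}\,|a| .$$
Take $\Pi=\Pi_\varphi$ with a compactly supported $\varphi\in\mathcal X$. By (9),
$$\sup_sD(s)\le\tfrac12I_0c^2h\|\varphi\|_2^2+o(c^\gamma).$$
Lemma 5 and the first assertion of Lemma 6 complete the proof of (ii).

(iii) Here A1 holds with $b=1$. For any $\Pi$ there are $s$ and $f\in\operatorname{supp}\Pi$ with $|f(s)|=c$. Then $u_s\le p$, and $u_s=0$ for $|y|>1-c$. Hence
$$E^S(c)\ge-\log P(|\xi_1|\le1-c).$$

Conversely, take $\Pi_\varphi$ with $\varphi$ supported in $[-R,R]$. Then $\Pi_\varphi(f(s)\ne0)\le2Rh$. By (5), $u_s\ge p\,(1-2Rh\,w_c)$ for $|y|<1-c$. Therefore
$$1-e^{-H(s,\Pi_\varphi)}\le P(|\xi_1|>1-c)+2Rh\int_{|y|<1-c}p\,w_c .$$
For the present density,
$$w_c(y)=-\frac{\nu-1}2\sum_\pm\log\Big(1-\frac{c^2}{(1\pm y)^2}\Big).$$
So the last integral is at most
$$C\int_c^2z^{\nu-1}\,|\log(1-c^2/z^2)|\,dz=O\big(c^\nu+c^2\log(1/c)\big).$$
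Its product with $h$ is $o(c^\nu)$, because $\nu<\gamma$. □

### The gain from sequential design

Theorem 3(ii) concerns only the leading term as $c\to0$. The exponents themselves can still differ. Put $\kappa(a)=K(p,p_a)$. Under A1,
$$\kappa(a)=\int p\,w_a=\rho(a)+K(p,q^a).\tag{12}$$

**THEOREM 4.** *Let $p$ satisfy A1 and not be Gaussian.*

*(i) If A2 also holds, then for all $\beta,L,B>0$ and all sufficiently small $c$ we have $E^S(c)>E^F(c)$.*

*(ii) Fix $c\le B$ with $\kappa(c)<\infty$. Then, as $L\to\infty$,*
$$E^F(c)\sim h\,J(\rho(c\,\cdot)),\qquad E^S(c)\sim h\,J(\kappa(c\,\cdot)),$$
*and $J(\kappa(c\,\cdot))>J(\rho(c\,\cdot))$.*

*Proof.* (i) Suppose that $E^S(c)=E^F(c)=E$ for arbitrarily small $c$. Let $\mu$ attain the maximum in (3), and let $\Pi$ attain (4). Then
$$E\le\iint\rho(f(s))\,\mu(ds)\,\Pi(df)\le\int H(s,\Pi)\,\mu(ds)\le E .$$
By Lemma 1, for $\mu$-almost every $s$ the value $|f(s)|$ is $\Pi$-a.s. constant, and it equals the positive root $a$ of $\rho(a)=E$. So $\Pi$-almost every $f$ satisfies $|f|=a$ $\mu$-a.e. By Theorem 3(i), $a/c\to0$ as $c\to0$.

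Take such an $f$ and a point $t$ with $|f(t)|=c$. Fix $\varphi\in\mathcal X$ supported in $[-R,R]$, and let $U_t=[t-Rh,t+Rh]$. The function
$$g=(1-a/c)f+(a/c)f(t)\,\varphi((\cdot-t)/h)$$
belongs to $\mathcal F_c$. For $\mu$-almost all points, $|g|\le2a$ on $U_t$ and $|g|=(1-a/c)a$ off $U_t$. The optimality of $\mu$ and the convexity of $\rho$ give
$$\rho(a)\le\int\rho(g)\,d\mu\le(1-a/c)\rho(a)+\mu(U_t)\rho(2a).$$
Since $\rho(2a)/\rho(a)\to4$, we get $\mu(U_t)\ge a/(5c)$ for small $c$.

At most $5c/a$ disjoint intervals can each have this mass. Hence all the points $t$ in question, together with their $\theta h$-neighbourhoods in $[0,1]$, lie in a set $T\subset[0,1]$ of length at most $(5c/a)(4R+2\theta)h$. By (10) and Lemma 1(i),
$$\theta h\,\rho(c/2)\le\int_T\int\rho(f(s))\,\Pi(df)\,ds\le\frac{5c}a(4R+2\theta)\,h\,\rho(a).$$
Since $\rho(a)\sim I_0a^2/2$, this implies $c\le Ca$. That contradicts $a/c\to0$.

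(ii) The assertion on $E^F$ is Lemma 6. The condition $\kappa(c)<\infty$ forces $b=\infty$. By (12), it also makes $\kappa$ continuous and non-decreasing on $[0,c]$.

Put $W_s=\int w_{f(s)}\,\Pi(df)$. By (5) and Jensen's inequality,
$$H(s,\Pi)\le\int p\,W_s=\int\kappa(f(s))\,\Pi(df).$$
Together with (9), this gives $E^S(c)\le hJ(\kappa(c\,\cdot))$.

Now let $\Pi$ attain (4). By Lemma 1(i), $\int\rho(f(s))\,d\Pi=O(h)$. Hence $\int|f(s)|\,d\Pi\to0$ uniformly in $s$. Since $V$ is locally Lipschitz, $W_s(y)\to0$ uniformly in $s$ and $|y|\le R$, for each fixed $R$. Consequently
$$H(s,\Pi)\ge\int p\,(1-e^{-W_s})\ge(1-o(1))\int\kappa_R(f(s))\,\Pi(df),\qquad\kappa_R(a)=\int_{-R}^Rp\,w_a .$$
For large $R$ the function $V$ is not affine on $[-R,R]$, so $\kappa_R$ vanishes only at $0$. Integrating against the measure $\mu$ of Lemma 6, we obtain
$$\liminf_{L\to\infty} E^S(c)/h\ge J(\kappa_R(c\,\cdot)).$$
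As $R\to\infty$, the right side increases to $J(\kappa(c\,\cdot))$, by the compactness of $\mathcal X$ and Fatou's lemma.

Finally, $\kappa\ge\rho$ by (12), and by Lemma 1(ii) the inequality is strict for small $a>0$. A minimizer $x$ for $J(\kappa(c\,\cdot))$ is continuous and takes every value in $(0,1]$. Hence $\int\kappa(cx)>\int\rho(cx)\ge J(\rho(c\,\cdot))$. □

*Remark 2.* For $p(y)=e^{-|y|}/2$ and $a\ge0$,
$$\rho(a)=a-\log(1+a),\qquad\kappa(a)=a-1+e^{-a}.$$
If $\beta=1$, both minimizers are $(1-|t|)_+$. For $c=2\le B$, the limit of $E^S/E^F$ as $L\to\infty$ is $(1-e^{-2})/(4-3\log3)\approx1.23$.

*Remark 3.* Let A1 hold and let $V''$ be bounded and continuous. Then, as $c\to0$,
$$\frac{J(\kappa(c\,\cdot))}{J(\rho(c\,\cdot))}=1+\frac{\operatorname{Var}V''(\xi_1)}{4I_0}\cdot\frac{\|x_*\|_4^4}{\|x_*\|_2^2}\,c^2+o(c^2).$$
Indeed, $w_a/a^2\to V''/2$ boundedly. Expanding $\rho(a)=-\log\int pe^{-w_a}$ gives
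$$\kappa(a)-\rho(a)=a^4\operatorname{Var}V''(\xi_1)/8+o(a^4).$$
The difference of the two minima lies between the values of $\int(\kappa-\rho)(cx)$ at the two minimizers. As $c\to0$, both minimizers form minimizing families for (1). By the parallelogram law they converge to $x_*$ in $L_2$, and, being bounded, also in $L_4$. Since $J(\rho(c\,\cdot))\sim I_0c^2\|x_*\|_2^2/2$, the formula follows.

The ratio $\operatorname{Var}V''(\xi_1)/I_0^2$ is the squared statistical curvature of the location family (Efron (1975)). So in this iterated limit, the gain is determined by that curvature, by $I_0$, and by the solution of (1).

*Remark 4.* We do not determine the sequential exponent at a fixed $c$ for asymmetric or non-log-concave errors. Assumption A1 is used to centre the pairs in Lemma 4 and to equalize the two divergences in the proof of Theorem 1.
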